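# A SHORT PROOF THAT EMPIRICAL TRAINING RECORDS DO NOT DETERMINE RELU HISTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a recent theorem on shallow ReLU networks with two training samples: on an open set of initializations, each empirical training record is compatible with every stretchable complete reversal of the breakpoints. The record depends only on the output bias and the lengths of three vectors. We rotate these vectors until all neurons coincide, then separate the neurons along the desired line arrangement without changing the lengths. One computation covers gradient flow and gradient descent, and no numerical estimates are needed. The proof also gives more. The open set can be taken dense in the parameter region of the theorem, and one initialization works for the flow and for every number of descent steps on the same time interval.

## 1 INTRODUCTION

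The *empirical training record* of a network lists, at each time, its training predictions, loss, empirical neural tangent kernel (NTK), parameter norm, gradient norm and Hessian spectrum. How much does this record say about the function between the samples?

For a shallow ReLU network on the real line, a natural test is the *breakpoint history*, the order in which the kinks of the function pass one another during training. Anonymous (2026, Theorem 3.1) showed that the record can leave this order widely undetermined. With two samples, a single record is compatible with every crossing order obtained by sweeping a generic arrangement of straight lines.

Their proof occupies their Section 3 and parts of their Appendices A–C. It matches two coupled moments by a nested radical and controls that radical by numerical estimates near a chosen point. It then analyzes a hyperbolic clock for gradient flow and a separate recurrence for gradient descent. A last step passes from a constrained family to an open set of parameters.

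**Main results.** We prove the full theorem from the definitions (Theorem 3.1). Three observations shorten the argument.

1. In sum-and-difference coordinates, matching the record amounts to matching three lengths separately. Pythagoras' theorem replaces the coupled moment equations.
2. By the triangle inequality, making all neurons identical keeps the network in the parameter region. This replaces the numerical estimates and the separate construction of an open set.
3. If the time interval is chosen before the lines are scaled, the clock need not be computed. One lower bound on its derivative serves both optimizers.

The same proof applies to almost every point of the region (Proposition 4.1).

**Relation to prior work.** The only earlier proof we know is that of Anonymous (2026), and we keep several of its ideas. The coordinates and orthogonal symmetry in our Step 1 appear in its Appendices B and C.4, where they describe the fibers and give equality of Hessian spectra. That paper also encodes centered lines as a small perturbation of identical neurons and uses a first-exit argument. Our contribution is the shorter route given by the three observations above. We assume none of that paper's results.

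Sum-and-difference coordinates are a familiar way to solve two-layer linear dynamics (Bordelon and Pehlevan, 2023, Appendix I.3; Xu and Ziyin, 2025, Theorem 1). Guo et al. (2026, Section 4) use the ratio of the two resulting multipliers to time ReLU deactivations under gradient descent. Our clock is a rescaling of that ratio. Equivariance of gradients under orthogonal symmetries is standard (Arjevani and Field, 2019; Zhao et al., 2023), as is duplicating a neuron and perturbing the copies (Fukumizu and Amari, 2000; Liu et al., 2019).

## 2 MODEL, RECORDS, AND HISTORIES

Let $m\ge2$ and $\theta=(a,w,b,c)$, with $a,w,b\in\mathbb R^m$ and $c\in\mathbb R$. The training inputs are $0$ and $1$, each with target $0$ and weight $1$. Thus

$$f_\theta(x)=c+\sum_{j=1}^m a_j\,\mathrm{ReLU}(w_jx+b_j),\qquad L(\theta)=\tfrac12 f_\theta(0)^2+\tfrac12 f_\theta(1)^2 .$$

Norms are Euclidean, and all gradients are taken in the original parameters. With $K_{ik}=\langle\nabla f_\theta(i),\nabla f_\theta(k)\rangle$ for $i,k\in\{0,1\}$, the record at $\theta$ is

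$$\mathcal O(\theta)=\big(f_\theta(0),\ f_\theta(1),\ L,\ K,\ \|\theta\|,\ \|\nabla L\|,\ \operatorname{spec}\nabla^2L\big),$$

where eigenvalues are counted with multiplicity. We work in the open region

$$\Omega=\{c<0,\ \ a_j>0,\ \ w_j>0,\ \ b_j<0,\ \ -b_j/w_j<1\ \text{ for all } j\}.$$

On $\Omega$ the breakpoints $t_j=-b_j/w_j$ lie in $(0,1)$, and the predictions are the polynomials $f_\theta(0)=c$ and $f_\theta(1)=c+\langle a,w+b\rangle$.

A *path* is a continuous solution of

$$\dot\theta(s)=-\nabla L\big(\theta(\hat s)\big). \tag{1}$$

For gradient flow (GF), $\hat s=s$. For gradient descent (GD) with rate $\eta$, we take $\hat s=k\eta$ on the segment from $k\eta$ to $(k+1)\eta$. The GD path is then the linear interpolation of the usual iterates. At a GD node, statements about derivatives refer to both one-sided derivatives.

A path on $[0,T]$ *realizes* a list of pairs if:

- $t_1<\dots<t_m$ at time $0$;
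- the coincidences $t_i=t_j$ are exactly those listed, and they occur in the listed order at distinct times in $(0,T)$;
- at each coincidence, $t_j-t_i$ has nonzero derivative, with the same sign on both sides if the time is a GD node.

## 3 TWO-SAMPLE CASE

Take lines $l_j(z)=x_j+y_jz$ with $l_1(0)>\dots>l_m(0)$ and $l_1(1)<\dots<l_m(1)$. Each pair meets exactly once, at some $z\in(0,1)$. If these $\binom m2$ values are distinct, the list of pairs in order of increasing $z$ is called a *stretchable complete reversal*. Such lists are also known as geometrically realizable sorting networks (Angel et al., 2012).

**Theorem 3.1.** *The set*

$$Y=\{\theta\in\Omega:\ f_\theta(1)>0,\ \ w+b\ne\sqrt2\,a\}$$

*is open and nonempty. For each $\theta\in Y$ there is $T>0$ such that every stretchable complete reversal $\omega$ has an initialization $\theta_\omega\in Y$ with the following property. Under GF, and under GD with rate $T/N$ for every integer $N\ge1$, the path from $\theta_\omega$ realizes $\omega$ on $[0,T]$, and*

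$$\mathcal O(\theta_\omega(s))=\mathcal O(\theta(s))\qquad(0\le s\le T).$$

**Remark 3.2.** This contains Theorem 3.1 of Anonymous (2026). For GD, equality at all $s$ means equality at every node and interpolation fraction of an $N$-step run. The constant rate $T/N$ is common to all $\omega$, and it lies below any given cap once $N$ is large.

**Proof.** The set $Y$ is open by definition. It contains the point with $c=-1$ and all $(a_j,w_j,b_j)=(1,2,-1)$.

*Step 1: the record depends only on $c$ and three lengths.* Use the linear coordinates $(p,n,q,c)$, where

$$p=\tfrac12(\sqrt2\,a+w+b),\qquad n=\tfrac12(\sqrt2\,a-w-b),\qquad q=w-b .$$

Since $p+n=\sqrt2\,a$ and $p-n=w+b$,

$$\Omega=\{c<0,\ \ |n_j|<p_j,\ \ p_j-n_j<q_j\ \text{ for all } j\}, \tag{2}$$

and $Y$ is the part of $\Omega$ where $f_\theta(1)>0$ and $n\neq0$. Expanding squares gives

$$\|\theta\|^2=\|p\|^2+\|n\|^2+\tfrac12\|q\|^2+c^2,\qquad \langle a,w+b\rangle=\frac{\|p\|^2-\|n\|^2}{\sqrt2}. \tag{3}$$

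Call two points *equivalent* if they have the same $\|p\|,\|n\|,\|q\|$ and $c$. One is then sent to the other by a map $G$ that fixes $c$ and applies an orthogonal matrix to each of $p,n,q$. By (3), $G$ is orthogonal in the original parameters and preserves both prediction polynomials. If $F$ is either of these, or the polynomial loss they define, differentiating $F\circ G=F$ gives

$$\nabla F(G\vartheta)=G\,\nabla F(\vartheta),\qquad \nabla^2F(G\vartheta)=G\,\nabla^2F(\vartheta)\,G^\top .$$

Hence $\mathcal O(G\vartheta)=\mathcal O(\vartheta)$ whenever both points lie in $\Omega$. Also, $G$ sends paths of the polynomial loss to paths of that loss, and such paths are determined by their initial points. So equivalent initializations have equal records for as long as both paths stay in $\Omega$.

*Step 2: make the neurons identical.* Fix $\theta=(p,n,q,c)\in Y$. Put $e=(1,\dots,1)/\sqrt m$ and

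$$\bar\theta=\big(\|p\|e,\ \|n\|e,\ \|q\|e,\ c\big).$$

By (2) and the triangle inequality,

$$0<\|p\|-\|n\|\le\|p-n\|<\|q\|,$$

so $\bar\theta$ satisfies (2). Being equivalent to $\theta$, it lies in $Y$.

*Step 3: choose the time.* Take $R>0$ such that the union $B$ of the closed balls of radius $2R$ about $\theta$ and $\bar\theta$ lies in $Y$. By compactness, there are $T,\kappa>0$ with

$$T\,\|\nabla L(\vartheta)\|<R\qquad\text{and}\qquad \sqrt2\,f_\vartheta(1)\ge\kappa\qquad(\vartheta\in B).$$

Until it leaves $B$, any path (1) has speed less than $R/T$. A path starting within distance $R$ of $\theta$ or $\bar\theta$ therefore exists on $[0,T]$ and stays in $B$.

*Step 4: separate the neurons.* Let $l_j(z)=x_j+y_jz$ be lines for $\omega$. Subtracting their average changes no crossing, so we may assume $x,y\perp e$. Set

$$\theta_\omega=\big(p_\omega,\ n_\omega,\ \|q\|e,\ c\big),\qquad p_\omega=\lambda e+\epsilon(\kappa Tx-y),\qquad n_\omega=\mu e-\epsilon y, \tag{4}$$

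where

$$\lambda=\sqrt{\|p\|^2-\epsilon^2\|\kappa Tx-y\|^2},\qquad \mu=\sqrt{\|n\|^2-\epsilon^2\|y\|^2}.$$

These roots are real for small $\epsilon$, since $p,n\ne0$. By Pythagoras' theorem, $\theta_\omega$ is equivalent to $\theta$. As $\epsilon\to0$ it tends to $\bar\theta$, so fix $\epsilon>0$ with $\|\theta_\omega-\bar\theta\|<R$. Then $\theta_\omega\in Y$. By Step 3 the paths from $\theta$ and $\theta_\omega$ stay in $B$, and by Step 1 their records agree on $[0,T]$.

*Step 5: read off the history.* On $\Omega$ we have $\nabla_aL=f(1)(w+b)$ and $\nabla_wL=\nabla_bL=f(1)\,a$. With $\gamma=\sqrt2\,f(1)$, the $(p,n,q)$ components of the field $-\nabla L$ are therefore $(-\gamma p,\ \gamma n,\ 0)$. Thus the path from $\theta_\omega$ has the form

$$\theta_\omega(s)=\big(\alpha(s)p_\omega,\ \beta(s)n_\omega,\ \|q\|e,\ c(s)\big),$$

where $\alpha(0)=\beta(0)=1$ and, with $\gamma\ge\kappa$ evaluated along this path,

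$$\dot\alpha(s)=-\gamma(\hat s)\,\alpha(\hat s),\qquad \dot\beta(s)=\gamma(\hat s)\,\beta(\hat s).$$

By (2), $\alpha>0$, so $\alpha$ decreases from $1$. The second equation gives $\beta\ge1$ and $\dot\beta\ge\kappa$. Hence $(\beta/\alpha)'\ge\dot\beta/\alpha\ge\kappa$, and the clock

$$z(s)=\frac{\beta(s)/\alpha(s)-1}{\kappa T}\qquad\text{satisfies}\qquad z(0)=0,\quad \dot z\ge 1/T. \tag{5}$$

By (4), along the path,

$$w+b=\alpha p_\omega-\beta n_\omega=(\alpha\lambda-\beta\mu)\,e+\epsilon\kappa T\alpha\,(x+zy).$$

Every entry of $w-b$ equals $q_*=\|q\|/\sqrt m$, so $t_j=q_*/w_j-1$. It follows that

$$t_j-t_i=\frac{q_*(w_i-w_j)}{w_iw_j}=\frac{\epsilon\kappa T q_*\alpha}{2w_iw_j}\,\big(l_i(z)-l_j(z)\big). \tag{6}$$

The prefactor is positive. Thus the left-to-right order of the breakpoints at time $s$ is the top-to-bottom order of the lines at $z(s)$. By (5), $z$ increases and takes each value in $(0,1)$ exactly once, at a time in $(0,T)$. The lines do not meet for $z\ge1$. The coincidences are therefore exactly those of $\omega$, in order and at distinct times.

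Finally, let $i<j$, so that $y_i<y_j$. At the crossing of this pair, the derivative of (6) is a positive multiple of $(y_i-y_j)\dot z$. It is negative, on both sides in the case of a GD node. The path realizes $\omega$. ∎

## 4 FURTHER REMARKS

The proof is complete, and nothing below is needed for it.

**The two conditions defining $Y$.** The sign of $f_\theta(1)$ was only a convenience, while the second condition reflects a real obstruction.

**Proposition 4.1.**

1. *Theorem 3.1 also holds with $f_\theta(1)<0$ in place of $f_\theta(1)>0$. It therefore holds on $\{\theta\in\Omega: f_\theta(1)\ne0,\ w+b\ne\sqrt2\,a\}$, an open dense subset of full measure in $\Omega$.*
2. *If $\theta\in\Omega$ has $w+b=\sqrt2\,a$, then no path in $\Omega$ with initial record $\mathcal O(\theta)$ changes the order of its breakpoints.*

**Proof.** For the first claim, exchange the roles of $p$ and $n$ in Steps 4 and 5. Choose $\kappa$ with $-\gamma\ge\kappa$ on $B$, and put

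$$p_\omega=\lambda e+\epsilon y,\qquad n_\omega=\mu e-\epsilon(\kappa Tx-y),$$

with $\lambda,\mu>0$ again matching the lengths. Now $\alpha\ge1$ and $\dot\alpha\ge\kappa$. The continuous function $\beta$ stays positive because $n\ne0$ on $B$, so it decreases from $1$. The clock $z=(\alpha/\beta-1)/(\kappa T)$ has $z(0)=0$ and $\dot z\ge1/T$, and (6) holds with $\beta$ in place of $\alpha$. The rest is unchanged. The points excluded in both sign cases lie in the zero set of a nonzero polynomial.

For the second claim, $K_{11}=1+2\|p\|^2+2\|n\|^2$ on $\Omega$. Together with (3), this gives

$$4\|n\|^2=K_{11}-1-2\sqrt2\,\big(f(1)-f(0)\big).$$

Any initialization in $\Omega$ with record $\mathcal O(\theta)$ therefore has the form $(p',0,q',c)$. Along its path,

$$\frac{1-t_j}{1+t_j}=\frac{w_j+b_j}{w_j-b_j}=\alpha(s)\,\frac{p'_j}{q'_j}$$

with a common factor $\alpha(s)>0$, so the order is constant. ∎

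**One crossing per step.** In the proof of Theorem 3.1, $\beta/\alpha=\rho(\theta_\omega(s))/\rho(\theta)$, where $\rho=\|n\|/\|p\|$ is smooth on $Y$. Both $\nabla\rho$ and $\nabla L$ are bounded on $B$, so $\dot z$ has an upper bound independent of $N$ and $\omega$. There are finitely many $\omega$. Hence, for all large $N$, each GD step of each constructed run contains at most one crossing.

**Localization.** Suppose $\theta^*\in Y$ is fixed by the map $\theta\mapsto\bar\theta$. An example is the point used by Anonymous (2026), with $c=-1$ and all $(a_j,w_j,b_j)=(5,4,-3)$. For an open neighborhood $U\subset Y$ of $\theta^*$, the set $\{\theta\in U:\bar\theta\in U\}$ is open, contains $\theta^*$, and is mapped into itself by $\theta\mapsto\bar\theta$. Steps 3–5 apply with this set in place of $Y$. All paths can thus be kept arbitrarily close to $\theta^*$. Step 3 also allows $T$ to be rational and arbitrarily small.

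## 5 DISCUSSION

The record sees only the lengths of $p$, $n$ and $q$. Near a network with identical neurons, the history is set by the components orthogonal to $e$, while the components along $e$ remain free to restore those lengths. This accounts for the theorem.

As in the original construction, the breakpoints of $\theta_\omega$ may be tightly clustered and the time interval may be short. Proposition 4.1 says that almost every initialization in $\Omega$ has partners realizing all stretchable complete reversals. It does not say that any given history is likely under random initialization. The perturbation bounds and deeper-network examples of Anonymous (2026) are separate results and are not treated here.

## REPRODUCIBILITY STATEMENT

All proofs appear above. They use only linear algebra, calculus, and existence, uniqueness and continuation for smooth ordinary differential equations. No step relies on machine computation.

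## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked in a proof assistant.

## REFERENCES

Omer Angel, Vadim Gorin, and Alexander E. Holroyd. A pattern theorem for random sorting networks. *Electronic Journal of Probability 17(99)*, pp. 1–16, 2012.

Anonymous. What Empirical Training Dynamics Do Not Determine: ReLU Histories and Robust Prediction Separation. Manuscript under review for ICLR 2027, 2026.

Yossi Arjevani and Michael Field. On the Principle of Least Symmetry Breaking in Shallow ReLU Models. arXiv:1912.11939, 2019.

Blake Bordelon and Cengiz Pehlevan. Dynamics of Finite Width Kernel and Prediction Fluctuations in Mean Field Neural Networks. arXiv:2304.03408, 2023.

Kenji Fukumizu and Shun-ichi Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks 13(3)*, pp. 317–327, 2000.

Jiaxuan Guo, Youran Sun, Jingxin Yang, and Fritz B. Prinz. How Many Bits Do Activation Crossings Reveal in ReLU Training? arXiv:2612.21363, 2026.

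Qiang Liu, Lemeng Wu, and Dilin Wang. Splitting Steepest Descent for Growing Neural Architectures. arXiv:1910.02366, 2019.

Yizhou Xu and Liu Ziyin. Three Mechanisms of Feature Learning in a Linear Network. In *ICLR*, 2025. arXiv:2401.07085.

Bo Zhao, Iordan Ganev, Robin Walters, Rose Yu, and Nima Dehmamy. Symmetries, Flat Minima, and the Conserved Quantities of Gradient Flow. In *ICLR*, 2023. arXiv:2210.17216.
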